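\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Sharp minorization bounds and conditions for cutoff of the P\'olya-Gamma block Gibbs sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Roy proved a one-step minorization condition for the P\'olya-Gamma block Gibbs sampler for logistic mixed models whose precision priors are truncated at $\tau_0$. We show how far it can be improved for a fixed design. We assume that the data are not separated and have a nonzero score at the origin, so that the value $\rho$ of an explicit linear program lies in $(0,1)$. As $\tau_0\to0$, no $m$-step minorization constant exceeds $C\exp(-c\rho^m/\tau_0)$. Under a rank condition on the random effects design, this bound is attained up to the values of $c$ and $C$, and the sampler has a worst-start cutoff at $\log(1/\tau_0)/\log(1/\rho)+O(1)$ iterations. When the binomial counts grow in proportion to their total $n$, with $\rho$ now computed from the whole design and bounded away from $0$ and $1$, the worst-start mixing time is at most $\log n/\log(1/\rho)+\log n/\{2\log(1/\lambda)\}+O(1)$, where $\lambda$ is the rate of the EM algorithm. Equality, and hence cutoff, holds for designs of full row rank.
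\end{abstract}

\section{Introduction}
\label{sec_intro}
Let $Y_1,\dots,Y_N$ be binomial responses based on $n_1,\dots,n_N\ge1$ trials, with observed values $y_i$, and let $n=\sum_in_i$. Let $X$ and $Z$ be known $N\times p$ and $N\times q$ matrices with rows $x_i^T$ and $z_i^T$. With $F(t)=e^t/(1+e^t)$, the Bayesian logistic linear mixed model studied by \citet{wr} is
\begin{align*}
Y_i\mid\beta,u&\overset{\text{ind}}{\sim}\text{Binomial}\bigl(n_i,F(x_i^T\beta+z_i^Tu)\bigr),&\beta&\sim N_p(Q^{-1}\mu_0,Q^{-1}),\\
u_j\mid\tau_j&\overset{\text{ind}}{\sim}N_{q_j}(0,\tau_j^{-1}I),&\pi(\tau_j)&\propto\tau_j^{a_j-1}e^{-b_j\tau_j}I(\tau_j\ge\tau_0).
\end{align*}
Here $u=(u_1,\dots,u_r)$, $Q$ is positive definite, $a_j\in\R$, $b_j>0$ and $\tau_0>0$. The parameters $\beta,\tau_1,\dots,\tau_r$ are independent a priori.

\citet{wr} use the P\'olya-Gamma variables of \citet{psw} to build a two-block Gibbs sampler for this model. Extending \citet{ch}, who treat models without random effects, they prove uniform ergodicity by a one-step minorization on the whole state space. The resulting total variation bound $(1-\delta)^m$ holds for every starting value. However, $\delta$ contains a factor whose logarithm is typically of order $-n^2/\tau_0$, and their Remark 1 suggests taking $\tau_0$ near machine precision. This raises two questions. Is the small constant a property of the sampler or of the proof? How many iterations does the sampler need from its worst starting value?

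Earlier work does not answer these questions. \citet{rs} show that the constant of \citet{ch} vanishes exponentially fast, which is a statement about that particular bound. \citet{qh} study general limitations of single-step drift and minorization. For logistic regression, \citet{bk} give a two-step minorization, and \citet{lz} bound the mixing time from a warm start by $\|X\|^2\|Q^{-1}\|$, up to logarithmic factors, in any dimension. \citet{jspd} prove slow mixing in an intercept-only model with increasingly imbalanced data. For mixed models, \citet{rr} give conditions for geometric ergodicity without truncation. We know of no earlier result that gives the order of the best minorization constant of a P\'olya-Gamma sampler, or the leading constant of its mixing time.

In this article we obtain both, for a fixed design, as $\tau_0\to0$ and as $n\to\infty$. The answers depend on a number $\rho\in[0,1]$, defined in \eqref{eq:rho}, that measures how close the data are to being separated. Except in Theorem~\ref{thm:one}, we assume $0<\rho<1$. Our main lower bound, Theorem~\ref{thm:lower}, needs no condition on the design. The matching results need rank conditions, which are stated in Theorems~\ref{thm:tau}--\ref{thm:n}. Under them the sampler has a cutoff, that is, its distance from stationarity falls abruptly from near one to near zero at an explicit time.

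The reason is that, far from the mode, the sampler is a noisy form of the reweighting algorithm of \citet{lawson} for minimax approximation, and $\rho$ is the minimax value. We control the noise with a relative entropy potential. Potentials of this kind are used for deterministic reweighted least squares dynamics by \citet{sv}. Near the mode, the sampler follows the EM algorithm of \citet{jj} and \citet{ss}. A link between the rates of EM and Gibbs sampling is familiar from \citet{sr}.

Section~\ref{sec_gibbs} recalls the sampler and collects estimates for one iteration. Section~\ref{sec_minor} bounds the minorization constants from above. Section~\ref{sec_cutoff} gives the matching bounds and the cutoff results, and Section~\ref{sec_dis} contains a discussion.

\section{Two-block Gibbs sampler}
\label{sec_gibbs}
Write $M=(X,Z)$, $\eta=(\beta,u)$ and $\psi=M\eta$. Let $\kappa_i=y_i-n_i/2$, $l=(\mu_0,0)$, $\mu=M^T\kappa+l$ and $\alpha_j=a_j+q_j/2$. Put $D(\tau)=\oplus_j\tau_jI_{q_j}$, $A(\tau)=Q\oplus D(\tau)$ and $A_0=Q\oplus\tau_0I_q$. The Euclidean and $\ell_1$ norms are $|\cdot|$ and $|\cdot|_1$.

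\medskip
\noindent\textbf{Algorithm:} one iteration, from $\eta$ to $\eta^+$
\begin{enumerate}
\item Independently draw $\omega_i\sim\text{PG}(n_i,|\psi_i|)$ for $i\le N$ and, for $j\le r$, draw $\tau_j$ from the density proportional to $\tau_j^{\alpha_j-1}\exp\{-(b_j+|u_j|^2/2)\tau_j\}$ on $[\tau_0,\infty)$.
\item Put $\Omega=\text{diag}(\omega_i)$, $\Sigma=M^T\Omega M+A(\tau)$ and $\bar\eta=\Sigma^{-1}\mu$. Draw $\xi\sim N_{p+q}(0,I)$ and set $\eta^+=\bar\eta+\Sigma^{-1/2}\xi$.
\end{enumerate}

Let $K$ be the transition function of the chain $\{\eta^{(m)}\}$ and let $\Pi$ be its invariant distribution, the posterior of $\eta$. We write $\bar\psi=M\bar\eta$, $\psi^+=M\eta^+$, and so on.

We use the following facts from \citet{psw}. A $\text{PG}(k,x)$ variable $\omega$ is a sum of $k$ independent $\text{PG}(1,x)$ variables, whose moment generating functions are bounded near zero uniformly in $x$. For $z\ge0$,
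\begin{equation}
\label{eq:pg}
\E e^{-(z^2-x^2)\omega/2}=\Bigl\{\frac{\cosh(x/2)}{\cosh(z/2)}\Bigr\}^k,\qquad \E\omega=k\chi(x),\qquad \chi(x)=\frac{\tanh(x/2)}{2x}\le\frac14 .
\end{equation}

Our analysis is based on the seminorm $S(\eta)=\frac12\sum_in_i|(M\eta)_i|$ and the random variables
\begin{gather*}
R_i=\frac{n_i^2}{4\omega_i},\qquad R=\sum_iR_i,\qquad J=\Bigl\{\sum_i\bigl(\sqrt{R_i}-\sqrt{n_i|\psi_i|/2}\bigr)^2\Bigr\}^{1/2},\\
G_j=(\tau_j-\tau_0)(b_j+|u_j|^2/2),\qquad \cE=\mu^T\Sigma^{-1}\mu .
\end{gather*}
The triangle inequality gives
\begin{equation}
\label{eq:tri}
\sqrt R\le\sqrt{S(\eta)}+J,\qquad |\Sigma^{1/2}\eta^+|\le\sqrt{\cE}+|\xi| .
\end{equation}
Given $(\omega,\tau)$, the density of $\eta^+$ at a point $v$ is
\begin{equation}
\label{eq:dens}
(2\pi)^{-(p+q)/2}(\det\Sigma)^{1/2}\exp\bigl(\mu^Tv-v^T\Sigma v/2-\cE/2\bigr).
\end{equation}

\begin{lemma}
\label{lem:step}
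The following hold for every current state.
\begin{enumerate}
\item[(a)] $\E e^{J^2/4}\le5^n$.
\item[(b)] $G_j$ is stochastically smaller than $\mathrm{Gamma}(\max\{\alpha_j,1\},1)$.
\item[(c)] $S(v)\le\sqrt R\,|\Sigma^{1/2}v|$ for all $v$. Moreover, $\cE\le\rho^2R+h^2$ whenever $\rho,h\ge0$ satisfy
\begin{equation}
\label{eq:h}
\mu^T\eta\le\rho S(\eta)+h|Q^{1/2}\beta|\quad\text{for all }\eta=(\beta,u).
\end{equation}
\item[(d)] $|\bar\eta|\le C(1+|\bar\psi|)$, where $C$ depends only on $M$, $Q$ and $\mu_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x=|\psi_i|$ and $z>0$. Consider the event $\{R_i\ge n_iz/2\}$ if $z>x$, and the event $\{R_i\le n_iz/2\}$ if $z<x$. On either event $(z^2-x^2)\omega_i/2\le n_i(z^2-x^2)/(4z)$. By \eqref{eq:pg} and Markov's inequality, its probability is at most
\[
2^{n_i}\exp\Bigl\{\frac{n_i(x-z)}2+\frac{n_i(z^2-x^2)}{4z}\Bigr\}=2^{n_i}e^{-n_i(z-x)^2/(4z)}\le2^{n_i}e^{-n_i(\sqrt z-\sqrt x)^2/4}.
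\]
Hence $J_i=|\sqrt{R_i}-\sqrt{n_ix/2}|$ satisfies $\Pr(J_i>t)\le2^{n_i+1}e^{-t^2/2}$. Integrating gives $\E e^{J_i^2/4}\le1+2^{n_i+1}\le5^{n_i}$, and the $J_i$ are independent.

(b) The density of $G_j$ is proportional to $(t+t_0)^{\alpha_j-1}e^{-t}$ on $t>0$, for some $t_0>0$. Its ratio to the stated Gamma density is nonincreasing.

(c) By the Cauchy--Schwarz inequality, $S(v)\le\sqrt R\,|\Omega^{1/2}Mv|$. This gives the first claim. With \eqref{eq:h} it also gives $\mu^Tv\le(\rho^2R+h^2)^{1/2}|\Sigma^{1/2}v|$ for all $v$. Take $v=\bar\eta$.

(d) \citet{stewart} proved that, for a fixed matrix $P$ of full column rank, $(P^TWP)^{-1}P^TW$ is bounded over all positive definite diagonal matrices $W$. The point $\bar\eta$ minimizes $v^T\Sigma v/2-\mu^Tv$. On the affine space $\{v:Mv=\bar\psi\}$ it therefore minimizes $(v-v_0)^TA(\tau)(v-v_0)$, where $v_0=(Q^{-1}\mu_0,0)$. After the fixed change of variables $Q^{1/2}\oplus I$, this is a least squares problem with diagonal weights $I\oplus D(\tau)$ over a translate of a fixed subspace. The affine space contains a point of norm at most $C|\bar\psi|$, so Stewart's bound gives the claim.
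\end{proof}

\section{Minorization constants of the two-block Gibbs sampler}
\label{sec_minor}
Let $\delta_m$ be the supremum of the numbers $\delta$ for which some probability measure $\Phi$ satisfies $K^m(\eta,\cdot)\ge\delta\Phi$ for all $\eta$. Define
\[
\TV(m)=\sup_\eta\|K^m(\eta,\cdot)-\Pi\|,\qquad \tmix(\varepsilon)=\min\{m:\TV(m)\le\varepsilon\},
\]
where $\|\cdot\|$ is the total variation distance. The sequence $\delta_m$ is nondecreasing. A minorization of $K^m$ implies $\Pi\ge\delta\Phi$, so $\delta_m\le1-\TV(m)$.

Put $\cE_0=\mu^TA_0^{-1}\mu$. The constant of \citet{wr} contains the factor $e^{-\cE_0/2}$. The first theorem shows that this exponent can be improved by at most a factor of about six when $\cE_0$ is much larger than $n+\mu_0^TQ^{-1}\mu_0$.

\begin{theorem}
\label{thm:one}
Let $\bar\tau_j=\tau_0+\max\{\alpha_j,1\}/b_j$ and $\bar\Sigma=M^T\mathrm{diag}(n_i/4)M+A(\bar\tau)$. For every data set and all hyperparameters,
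\[
\Bigl(\frac{\det A_0}{\det\bar\Sigma}\Bigr)^{1/2}e^{-\cE_0/2}\le\delta_1\le5^{n/2}e^{\mu_0^TQ^{-1}\mu_0/8}\,e^{-\cE_0/12}.
\]
\end{theorem}

\begin{proof}
As in \citet{wr}, use $\det\Sigma\ge\det A_0$ and $\cE\le\cE_0$ in \eqref{eq:dens}. By \eqref{eq:pg} and Lemma~\ref{lem:step}(b), $\E\Sigma\preceq\bar\Sigma$. Jensen's inequality then gives $\E e^{-v^T\Sigma v/2}\ge e^{-v^T\bar\Sigma v/2}$. The resulting lower bound for the transition density does not depend on the current state. Integrating it over $v$ gives the first inequality.

Now suppose that $K(\eta,\cdot)\ge\delta\Phi$ for all $\eta$, and let $f(v)=e^{\mu^Tv/5}$. Since $\Phi(f)\Phi(1/f)\ge1$,
\[
\delta^2\le Kf(0)\cdot K(1/f)(\eta)\quad\text{for every }\eta .
\]
Given $(\omega,\tau)$, we have $\mu^T\eta^+\sim N(\cE,\cE)$. Thus $Kf=\E e^{0.22\cE}$ and $K(1/f)=\E e^{-0.18\cE}$. Condition \eqref{eq:h} holds with $\rho=1$ and $h^2=\mu_0^TQ^{-1}\mu_0$, and $R=J^2$ at the state $0$. Lemma~\ref{lem:step} therefore gives $Kf(0)\le5^ne^{h^2/4}$. Finally, let $\eta\to\infty$ along a ray on which every $u_j$, and every $\psi_i$ belonging to a nonzero row of $M$, is nonzero. Then $\Sigma\to A_0$ in probability, so $K(1/f)(\eta)\to e^{-0.18\cE_0}\le e^{-\cE_0/6}$.
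\end{proof}

\begin{remark}
The first inequality also removes the condition $a_j+q_j/2\ge1$ from Theorem 1 of \citet{wr}.
\end{remark}

We study $\delta_m$ for general $m$ in two regimes. Put $\nu_i=n_i/n$.
\begin{enumerate}
\item[(A)] \emph{Vanishing truncation.} Everything is fixed except $\tau_0\in(0,1]$. Put $\cV=\{0\}\times\R^q$ and $\Gamma=1/\tau_0$.
\item[(B)] \emph{Large counts.} The matrix $M$, the prior and the fractions $\nu_i$ are fixed, and $n$ is sufficiently large. Put $\cV=\R^{p+q}$ and $\Gamma=n^2$. Models without random effects are allowed.
\end{enumerate}
In both regimes define
\begin{equation}
\label{eq:rho}
\rho=\max\{\kappa^TMv:\ v\in\cV,\ S(v)\le1\}.
\end{equation}
This is a linear program, and $0\le\rho\le1$. We have $\rho>0$ unless the score $M^T\kappa$ is orthogonal to $\cV$. We have $\rho<1$ exactly when no $v\in\cV$ with $Mv\ne0$ separates the data, completely or quasi-completely, in the sense of \citet{aa}. The ratio $(1+\rho)/(1-\rho)$ is the complexity measure used for coresets by \citet{mssw}.

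\emph{As part of both regimes we assume $0<\rho<1$. In regime (B) the responses may vary with $n$, provided that $\rho$ stays in a fixed compact subinterval of $(0,1)$.} Positive constants $c,C$ may change from line to line. They depend only on what the regime holds fixed. In particular, $n$ is a constant in regime (A).

Condition \eqref{eq:h} holds with this $\rho$ and a constant $h$. In regime (B), take $h^2=\mu_0^TQ^{-1}\mu_0$. In regime (A), use $\kappa^TZu\le\rho S((0,u))\le\rho S(\eta)+C|\beta|$.

\begin{lemma}
\label{lem:down}
In either regime, for every starting value,
\begin{align}
\E S(\eta^{(m)})^2&\le C\{\rho^mS(\eta^{(0)})+n\}^2,&m&\ge0,\label{eq:down1}\\
\E\exp\{cS(\eta^{(m)})\}&\le\exp\{C(\rho^m\Gamma+n)\},&m&\ge1.\label{eq:down2}
\end{align}
In particular, $\int e^{cS}d\Pi\le e^{Cn}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:step}(c) and \eqref{eq:tri}, $S(\eta^+)\le\sqrt R(\rho\sqrt R+h+|\xi|)$. Completing the square,
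\[
\sqrt{S(\eta^+)}\le\sqrt{\rho S(\eta)}+U,\qquad U=J+\frac{h+|\xi|}{2\sqrt\rho},
\]
and $\E e^{cU^2}\le e^{Cn}$ for every current state. Iterating gives
\[
\sqrt{S(\eta^{(m)})}\le\rho^{m/2}\sqrt{S(\eta^{(0)})}+\bar U,\qquad \bar U=\sum_{k=1}^m\rho^{(m-k)/2}U_k .
\]
The weights have a bounded sum, so convexity gives $\E e^{c\bar U^2}\le e^{Cn}$. Hence $\E\bar U^4\le Cn^2$, which proves \eqref{eq:down1}.

In both regimes $S(v)\le C\sqrt\Gamma|A_0^{1/2}v|$ and $\cE\le\cE_0\le C\Gamma$. So \eqref{eq:tri} gives $\sqrt{S(\eta^{(1)})}\le C(\sqrt\Gamma+|\xi|)$ for every starting value. Starting the recursion at time one proves \eqref{eq:down2}. For the last claim, integrate \eqref{eq:down2} against $\Pi$ and let $m\to\infty$.
\end{proof}

The next theorem shows that, from a suitable start, the chain descends no faster than this. Choose any maximizer $v$ in \eqref{eq:rho} such that $nMv$ is a vertex of the fixed polytope $\{\phi\in M\cV:\sum_i\nu_i|\phi_i|\le2\}$. Then $S(v)=1$, and $nMv$ takes only finitely many values.

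\begin{theorem}
\label{thm:lower}
In either regime, and for every design, there are constants $c_0,C_0>0$ with the following property. Put $s_k=c_0\rho^k\Gamma$ and start the chain at $s_0v$. If $m\ge1$ and $\rho^m\Gamma\ge C_0n$, then
\begin{equation}
\label{eq:ray}
\Pr\{S(\eta^{(m)}-s_mv)>s_m/10\}\le Ce^{-c\rho^m\Gamma}
\end{equation}
and
\begin{equation}
\label{eq:lower}
\delta_m\le1-\TV(m)\le Ce^{-c\rho^m\Gamma}.
\end{equation}
In regime (A), \eqref{eq:lower} holds for all $m\ge1$.
\end{theorem}

\begin{proof}
Changing the signs of a row of $M$ and of the corresponding $\kappa_i$ does not change the chain. So we may assume that $g_i=n_i(Mv)_i/2\ge0$ for all $i$. Then $g$ is a probability vector from a fixed finite set. Let $I=\{i:g_i>0\}$. On $\cN=\{t\in\R^N:|t-g|_1\le\min_{i\in I}g_i/10\}$ define
\[
H(t)=\sum_{i=1}^N|t_i|-1-\sum_{i\in I}g_i\log(t_i/g_i).
\]
On $\cN$, the function $H$ is Lipschitz, $H(g)=0$, and $H(t)\ge c|t-g|_1^2$. Its value is unchanged if each $t_i$ is replaced by $|t_i|$.

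Consider one iteration. For a scale $s\ge n$ put
\[
t_i=\frac{n_i\psi_i}{2s},\qquad w_i=\frac{R_i}s,\qquad \bar t_i=\frac{n_i\bar\psi_i}{2\rho s},\qquad t_i^+=\frac{n_i\psi_i^+}{2\rho s},
\]
and let $\Xi=1+J^2+|\xi|^2+\sum_jG_j$.

\medskip
\noindent\emph{Claim.} There are constants $\zeta_*,C_1>0$ such that, if
\[
|t-g|_1\le\zeta_*,\qquad s/\Gamma\le\zeta\le\zeta_*,\qquad \Xi\le\zeta^2s,
\]
and in regime (A) also $|\beta|\le C_1\sqrt s$, then
\[
t^+\in\cN,\qquad H(t^+)\le H(t)+C\zeta,\qquad |\beta^+|\le C_1\sqrt{\rho s}.
\]
We prove the claim in Steps 1--3, decreasing $\zeta_*$ as needed.

\medskip
\noindent\emph{Step 1: size bounds.} Since $\sum_i(\sqrt{w_i}-\sqrt{|t_i|})^2=J^2/s\le\zeta^2$, we have $\sum_i\bigl|w_i-|t_i|\bigr|\le C\zeta$, and so $R\le2s$. Lemma~\ref{lem:step}(c) and (d) now give
\[
\cE\le Cs,\qquad S(\bar\eta)\le\sqrt{R\cE}\le Cs,\qquad|\bar\eta|\le\frac{Cs}n,\qquad |t^+-\bar t|_1\le\frac{\sqrt R|\xi|}{\rho s}\le C\zeta .
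\]
By \eqref{eq:tri}, $|Q^{1/2}\beta^+|\le\{(2+h^2)^{1/2}+1\}\sqrt s$. This fixes $C_1$.

\medskip
\noindent\emph{Step 2: the normal equations.} Put $\theta_i=\bar t_i/w_i=2\omega_i\bar\psi_i/(\rho n_i)$. We show that
\begin{equation}
\label{eq:two}
\sum_iw_i\theta_i^2\le\sum_iw_i|\theta_i|+C\zeta,\qquad\Bigl|\sum_ig_i\theta_i-1\Bigr|\le C\zeta .
\end{equation}
From $\bar\eta^T\Sigma\bar\eta=\mu^T\bar\eta$ and \eqref{eq:h} we get $\sum_i\omega_i\bar\psi_i^2\le\rho S(\bar\eta)+h^2/4$. Dividing by $\rho^2s$ and using $1/s\le\zeta^2$ gives the first inequality.

For the second, we first replace $v$ by a vector that avoids the blocks in which $\tau_j$ may be large. Let $\cJ=\{j:|u_j|\le c_1s/n\}$, and let $\cV_\cJ$ consist of the vectors in $\cV$ whose random effect blocks with index in $\cJ$ vanish. Setting these blocks of $\eta$ to zero, and also $\beta$ in regime (A), gives an element of $\cV_\cJ$. Since $|nMv-(n/s)M\eta|\le C\zeta_*$, the distance from $nMv$ to $M\cV_\cJ$ is at most $C(c_1+\zeta_*)$. There are only finitely many such vectors and subspaces. So if $c_1$ and $\zeta_*$ are small enough, this distance is zero. Fix such a $c_1$. There is then $v'\in\cV_\cJ$ with $Mv'=Mv$ and $|v'|\le C/n$.

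Multiply $\Sigma\bar\eta=\mu$ by $v'^T$ and use $\kappa^TMv=\rho$. Writing $v_j'$ for the $j$th random effect block of $v'$, we obtain
\[
\rho\Bigl(1-\sum_ig_i\theta_i\Bigr)=v'^T(A_0\bar\eta-l)+\sum_{j\notin\cJ}(\tau_j-\tau_0)v_j'^T\bar u_j .
\]
In regime (A), $v'$ has no $\beta$ component, so the first term on the right has size at most $C\tau_0s$. In regime (B) it has size at most $Cs/n^2$. Both bounds equal $Cs/\Gamma\le C\zeta$. For $j\notin\cJ$ we have $\tau_j-\tau_0\le2G_j/|u_j|^2\le C\zeta^2n^2/s$. Since $|v'||\bar\eta|\le Cs/n^2$, the sum has size at most $C\zeta^2$. This proves \eqref{eq:two}.

\medskip
\noindent\emph{Step 3: the potential.} Because $|\theta|\le(1+\theta^2)/2$, the first inequality in \eqref{eq:two} gives $\sum_iw_i\theta_i^2\le\sum_iw_i+C\zeta$. Expanding the squares and using the second inequality,
\[
\sum_i\frac{(\bar t_i-g_i)^2}{w_i}\le\sum_i\frac{(w_i-g_i)^2}{w_i}+C\zeta\le C\zeta_* .
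\]
As $\sum_iw_i\le2$, it follows that $|\bar t-g|_1\le C\sqrt{\zeta_*}$. So $w$, $\bar t$ and $t^+$ lie in $\cN$ when $\zeta_*$ is small. For $i\in I$ we then have $w_i\ge0.9g_i$ and $\theta_i\ge9/11$, and Taylor's theorem gives $-\log\theta_i\le1-\theta_i+0.9(\theta_i-1)^2$. The first inequality in \eqref{eq:two} can be rewritten as
\[
\sum_iw_i(|\theta_i|-1)\le-\sum_iw_i(|\theta_i|-1)^2+C\zeta .
\]
Together with the second, this yields
\[
H(\bar t)-H(w)=\sum_iw_i(|\theta_i|-1)-\sum_{i\in I}g_i\log\theta_i\le\sum_{i\in I}(0.9g_i-w_i)(\theta_i-1)^2+C\zeta\le C\zeta .
\]
The claim follows from Step 1 and the Lipschitz property of $H$.

\medskip
\noindent\emph{Step 4: iteration.} At the iteration that starts from $\eta^{(k)}$, $0\le k<m$, use $s=s_k$ and $\zeta=\zeta_k=c_0(\rho^k+\rho^{(m-k)/4})$. We take $C_0\ge1/c_0$, so that $s_k\ge n$. Then
\[
s_k/\Gamma\le\zeta_k,\qquad\sum_k\zeta_k\le Cc_0,\qquad\zeta_k^2s_k\ge c_0^2s_m\rho^{-(m-k)/2}.
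\]
Suppose that $\Xi\le\zeta_k^2s_k$ at every one of these iterations. Initially $t=g$, and $\beta=0$ in regime (A). The constants in the claim do not depend on $c_0$. So if $c_0$ is small, induction gives $t\in\cN$, $H(t)\le Cc_0$ and $|t-g|_1\le C\sqrt{c_0}\le\zeta_*$ at all times up to $m$. At time $m$ this gives $S(\eta^{(m)}-s_mv)=s_m|t-g|_1\le s_m/10$.

By Lemma~\ref{lem:step}, $\E e^{\Xi/4}\le C5^n$ for every current state. The supposition therefore fails with probability at most $C5^n\sum_{k\ge1}\exp(-c_0^2s_m\rho^{-k/2}/4)$. For large $C_0$ this proves \eqref{eq:ray}.

Thus $S(\eta^{(m)})\ge0.9s_m$ except with probability $Ce^{-c\rho^m\Gamma}$. By Lemma~\ref{lem:down}, $\Pi(S\ge0.9s_m)\le e^{Cn-cs_m}$. For large $C_0$ these two bounds give \eqref{eq:lower}. In regime (A), $\rho^m\Gamma$ is bounded for the remaining values of $m$, so it suffices to increase $C$.
\end{proof}

\begin{remark}
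If the noise and the prior are ignored, the update in this proof is $w_i\mapsto w_i|\theta_i|$, where $\theta$ minimizes $\sum_iw_i\theta_i^2$ over an affine space. This is the iteration of \citet{lawson}. The proof does not need the linear program \eqref{eq:rho} to have a unique or nondegenerate solution.
\end{remark}

\section{Cutoff of the two-block Gibbs sampler}
\label{sec_cutoff}
We use the following consequence of \citet[Theorem 12]{rosenthal}. Suppose that $V\ge0$ satisfies $K^{k_0}V\le V/2+\bar b$, and that $K(\eta,\cdot)\ge\delta\Phi$ whenever $V(\eta)\le5\bar b$, where $\bar b,\delta>0$ and $\Phi$ is a probability measure. Then
\begin{equation}
\label{eq:harris}
\|K^m(\eta,\cdot)-\Pi\|\le C\{1+V(\eta)\}e^{-cm},
\end{equation}
where $c$ and $C$ depend only on $k_0$, $\bar b$ and $\delta$.

We begin with regime (A). Let $d_j=\dim\{u_j:Zu=0\}$. All $d_j$ vanish if $Z$ has full column rank.

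\begin{theorem}
\label{thm:tau}
In regime (A), assume that for each $j$ either $d_j=0$ or $d_j<\rho^2(2a_j+q_j-2)$. Put $m_*=\log(1/\tau_0)/\log(1/\rho)$. Then for all $\tau_0\le1$ and $m\ge1$,
\[
ce^{-C\rho^m/\tau_0}\le\delta_m\le1-\TV(m)\le Ce^{-c\rho^m/\tau_0},\qquad \TV(m)\le Ce^{-c(m-m_*)}.
\]
In particular, $\tmix(\varepsilon)=m_*+O(1)$ as $\tau_0\to0$, for every $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, only the first and last inequalities remain. Lemma~\ref{lem:step}, \eqref{eq:tri} and \eqref{eq:down1}, with $|Zu^+|\le C\{S(\eta^+)+|\beta^+|\}$, give
\begin{equation}
\label{eq:bz}
\E\bigl(|\beta^+|^2\mid\eta\bigr)\le C\{1+S(\eta)\},\qquad\E\bigl(|Zu^+|^2\mid\eta\bigr)\le C\{1+S(\eta)^2\}.
\end{equation}
We control the rest of $u^+$ by a trace bound like those used for linear mixed models by \citet{rh}. Given $(\omega,\tau,\beta^+,Zu^+)$, the vector $u^+$ has density proportional to $\exp\{-u^TD(\tau)u/2\}$ on a translate of $\ker Z$. By Stewart's bound, its mean has norm at most $C|Zu^+|$. Its covariance matrix has range $\ker Z$ and is at most $D(\tau)^{-1}$. So the $j$th diagonal block has rank $d_j$ and trace at most $d_j/\tau_j$.

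If $d_j>0$, then $\alpha_j>1$. Truncation makes $\tau_j$ stochastically larger, so
\begin{equation}
\label{eq:inv}
\E(1/\tau_j\mid\eta)\le(2b_j+|u_j|^2)/(2\alpha_j-2).
\end{equation}
Hence $\E(|u^+|^2\mid\eta)\le\gamma|u|^2+C\{1+S(\eta)^2\}$ for a constant $\gamma<\rho^2$. Iterating and using \eqref{eq:down1} and \eqref{eq:bz}, we find that $V(\eta)=|\eta|$ satisfies $K^mV\le C(1+\rho^mV)$. Since $\Sigma\succeq A_0$, also $KV\le C/\tau_0$. Therefore
\begin{equation}
\label{eq:V}
\sup_\eta K^mV(\eta)\le C(1+\rho^m/\tau_0),\qquad m\ge1 .
\end{equation}

Next let $s\ge1$ and $|\eta|\le s$. By Lemma~\ref{lem:step}, \eqref{eq:pg}, \eqref{eq:inv} and Markov's inequality, the following hold together with probability at least $1/2$: $R\le Cs$, all $\omega_i$ and $\tau_j$ are at most $C$, and $\tau_j\ge c/s^2$ whenever $d_j>0$. On this event $\omega_i\ge c/s$ and $\cE\le Cs$. The matrix $M^TM+Q\oplus\bigoplus_jI(d_j>0)I_{q_j}$ is positive definite, so also $cs^{-2}I\preceq\Sigma\preceq CI$. By \eqref{eq:dens},
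\begin{equation}
\label{eq:ball}
K(\eta,\cdot)\ge e^{-Cs}\Phi_0\qquad\text{for }|\eta|\le s,
\end{equation}
where $\Phi_0$ is uniform on the unit ball.

For $m\ge2$, apply \eqref{eq:V} and Markov's inequality at time $m-1$, and then \eqref{eq:ball}. This gives $\delta_m\ge ce^{-C\rho^m/\tau_0}$. For $m=1$, use Theorem~\ref{thm:one}. Finally, the hypotheses of \eqref{eq:harris} hold with constants free of $\tau_0$. Applying it from time $\lceil m_*\rceil+1$, when \eqref{eq:V} is bounded, gives the last inequality.
\end{proof}

\begin{remark}
In a one-way random intercept model, with any $X$, we have $d_1=0$ and $\rho=\max_k|2\bar y_k-1|$, where $\bar y_k$ is the proportion of successes in cluster $k$. So the most extreme cluster alone determines the cutoff. If its proportion is $0.95$ and $\tau_0=10^{-16}$, then $m_*\approx350$. For two crossed factors in a connected design, $d_1=d_2=1$, and the rank condition reads $2a_j+q_j>2+\rho^{-2}$.
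\end{remark}

For one variance component we can also find the cutoff without the rank condition.

\begin{theorem}
\label{thm:rone}
In regime (A), let $r=1$, $a_1>0$ and $d_1=q-\mathrm{rank}(Z)\ge1$. Put $\sigma=\E\log(\Theta/\Theta')>0$, where $\Theta\sim\mathrm{Gamma}(\alpha_1,1)$ and $\Theta'\sim\mathrm{Gamma}(d_1/2,1)$ are independent. Then for every $\varepsilon\in(0,1)$,
\[
\lim_{\tau_0\to0}\frac{\tmix(\varepsilon)}{\log(1/\tau_0)}=\frac1{2\log(1/\rho)}+\frac1{\min\{2\log(1/\rho),\sigma\}} .
\]
\end{theorem}

\begin{proof}
Let $L=\log(1/\tau_0)$, $k_1=\lfloor L/\{2\log(1/\rho)\}\rfloor$ and $B_k=b_1+|u^{(k)}|^2/2$. Let $u_\perp$ be the component of $u$ orthogonal to $\ker Z$, so that $|u_\perp|\le C|Zu|$. Given $(\omega,\tau)$, the component of $u^+$ in $\ker Z$ is a centered normal vector with variance $1/\tau_1$ in each of $d_1$ directions. Since $\rho>0$ forces $Z\ne0$, we have $q\ge2$ and $\alpha_1>1$. Generating $\tau_1$ by its quantile function and using Lemma~\ref{lem:step}(b), we may write
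\[
\frac{\Theta_k}{B_{k-1}}\le\tau_1^{(k)}\le\tau_0+\frac{\Theta_k}{B_{k-1}},\qquad B_k=b_1+\frac{|u_\perp^{(k)}|^2}2+\frac{\Theta_k'}{\tau_1^{(k)}},
\]
where $(\Theta_k,\Theta_k')$ is a copy of $(\Theta,\Theta')$ independent of the past. Note that $\log\E(\Theta/\Theta')^\vartheta=\sigma\vartheta+O(\vartheta^2)$ as $\vartheta\to0$.

For the upper bound, fix $0<\sigma'<\min\{2\log(1/\rho),\sigma\}$. Choose $\vartheta\in(0,1)$ with $\E(\Theta'/\Theta)^\vartheta\le e^{-\sigma'\vartheta}$. By \eqref{eq:bz} and \eqref{eq:down1},
\[
\E B_k^\vartheta\le e^{-\sigma'\vartheta}\E B_{k-1}^\vartheta+C(1+\rho^k|\eta^{(0)}|)^{2\vartheta}.
\]
So $V(\eta)=|\eta|^{2\vartheta}$ satisfies $K^kV\le C(1+e^{-\sigma'\vartheta k}V)$. By \eqref{eq:bz}, \eqref{eq:down2} and $\tau_1\ge\tau_0$, we have $\E|\eta^{(k_1)}|^2\le C/\tau_0$ for every start. Hence $\sup_\eta K^mV\le C$ at $m=k_1+\lceil L/\sigma'\rceil$. The proof of \eqref{eq:ball} used only that $\alpha_1>1$. So \eqref{eq:harris} gives $\tmix(\varepsilon)\le k_1+L/\sigma'+O(1)$. Also $\int V\,d\Pi\le C$, so the posteriors are tight as $\tau_0\to0$.

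For the lower bound, start as in Theorem~\ref{thm:lower}. With probability tending to one, $S(\eta^{(k_1)})\ge c\tau_0^{-1/2}$. By \eqref{eq:bz} and \eqref{eq:down2}, $\E|\beta^{(k_1)}|^2\le C\tau_0^{-1/2}$. So $B_{k_1}\ge c/\tau_0$ with probability tending to one, and we condition on this event. Fix $\sigma''>\sigma$, and choose $\vartheta\in(0,1/2)$ with $\E(\Theta/\Theta')^\vartheta\le e^{\sigma''\vartheta}$. From
\[
\frac1{B_k}\le\frac{\tau_0}{\Theta_k'}+\frac{\Theta_k}{\Theta_k'}\cdot\frac1{B_{k-1}}
\]
we get $\E B_{k_1+k}^{-\vartheta}\le C(\tau_0e^{\sigma''k})^\vartheta$. Thus $B_{k_1+k}\to\infty$ in probability if $L-\sigma''k\to\infty$, and tightness gives $\TV(k_1+k)\to1$. Theorem~\ref{thm:lower} also gives $\tmix(\varepsilon)\ge L/\log(1/\rho)-O(1)$. Letting $\sigma'$ and $\sigma''$ tend to their limits completes the proof.
\end{proof}

\begin{remark}
Repeating columns of $Z$ increases $q$ without changing $\rho$, and then $\sigma\sim\{2a_1+\mathrm{rank}(Z)\}/q$. So the rank condition cannot be dropped from Theorem~\ref{thm:tau}. For such designs with $q\gg N$, which Remark 2 of \citet{wr} allows, the limit in Theorem~\ref{thm:rone} grows linearly in $q$.
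\end{remark}

We turn to regime (B). Let $\cM$ be the column space of $M$. Since $0<\rho<1$, the negative log likelihood $\sum_in_i\log\cosh(\psi_i/2)-\kappa^T\psi$ has a unique minimizer $\hat\psi$ on $\cM$, and $\hat\psi\ne0$. Define
\[
\lambda=1-\min_{0\ne\phi\in\cM}\frac{\sum_in_iF'(\hat\psi_i)\phi_i^2}{\sum_in_i\chi(\hat\psi_i)\phi_i^2}.
\]
Because $F'(x)/\chi(x)=x/\sinh x$, we have $0<\lambda<1$. The vector $\kappa/n$ ranges over a compact set, so $\hat\psi$ is bounded and $\lambda$ is bounded away from $0$ and $1$. Put
\[
m_\circ=\frac{\log n}{\log(1/\rho)},\qquad m_*=m_\circ+\frac{\log n}{2\log(1/\lambda)},\qquad
\Delta_m=\begin{cases}n^2\rho^m,&m\le m_\circ,\\ n\lambda^{2(m-m_\circ)},&m>m_\circ.\end{cases}
\]

\begin{theorem}
\label{thm:n}
In regime (B), the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] For every design and all $m\ge1$, $\delta_m\ge ce^{-C\Delta_m}$ and $\TV(m)\le Ce^{-c(m-m_*)}$.
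\item[(b)] For every design, $\delta_m\le1-\TV(m)\le Ce^{-c\Delta_m}$ when $1\le m\le m_\circ-C$. If $\mathrm{rank}(M)=N$, this holds for all $m\ge1$.
\end{enumerate}
Thus $m_\circ-O(1)\le\tmix(\varepsilon)\le m_*+O(1)$ for every $\varepsilon\in(0,1)$. If $\mathrm{rank}(M)=N$, then $\tmix(\varepsilon)=m_*+O(1)$, and
\[
\rho=\tanh(\psi_*/2),\qquad\lambda=1-\frac{\psi_*}{\sinh\psi_*},\qquad\text{where }\psi_*=\max_i\Bigl|\log\frac{y_i}{n_i-y_i}\Bigr| .
\]
\end{theorem}

\begin{proof}
In Steps 1 and 2, $B$ is an arbitrary fixed radius, and constants may depend on it.

\medskip
\noindent\emph{Step 1: the EM map.} Let $W(\psi)=\mathrm{diag}\{\nu_i\chi(\psi_i)\}$. For $\psi\in\cM$, let $T(\psi)$ be the unique $\phi\in\cM$ with $M^T\{W(\psi)\phi-\kappa/n\}=0$. The function $x\mapsto\log\cosh(\sqrt x/2)$ is concave. So $T(\psi)$ minimizes a quadratic upper bound for the negative log likelihood that is tangent at $\psi$, and $T$ strictly decreases the negative log likelihood except at $\hat\psi$. By compactness, $T^k\to\hat\psi$ uniformly on bounded sets and uniformly in $\kappa/n$.

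Give $\cM$ the inner product defined by $W(\hat\psi)$. Differentiating the equation for $T$, and using $\{x\chi(x)\}'=F'(x)$, gives
\[
\langle\phi,T'(\hat\psi)\tilde\phi\rangle=\sum_i\nu_i\{\chi(\hat\psi_i)-F'(\hat\psi_i)\}\phi_i\tilde\phi_i .
\]
So $T'(\hat\psi)$ is self-adjoint and positive semidefinite, with norm $\lambda$. On bounded sets the norm of $T'(\psi)$ is at most $\lambda+C|\psi-\hat\psi|$. Hence $T^k$ converges geometrically, and $\sum_k|T^k\psi-\hat\psi|\le C$. The chain rule now gives
\begin{equation}
\label{eq:lip}
|T^k\psi-T^k\tilde\psi|\le C\lambda^k|\psi-\tilde\psi|\qquad\text{for }|\psi|,|\tilde\psi|\le B .
\end{equation}

\noindent\emph{Step 2: the chain follows $T$.} Let $|\psi|\le B$ and $n^{-1/2}\le x\le c$. By Bernstein's inequality and Lemma~\ref{lem:step}(b), outside an event of probability $Ce^{-cnx^2}$ we have
\[
\max_i|\omega_i/n-\nu_i\chi(\psi_i)|\le x,\qquad\max_j\tau_j\le Cnx,\qquad|\xi|\le\sqrt n\,x .
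\]
Then $cn\le\omega_i\le Cn$, so $R\le Cn$, and Lemma~\ref{lem:step}(c) and (d) give $|\bar\eta|\le C$. The equation $M^T(\Omega\bar\psi-\kappa)=l-A(\tau)\bar\eta$ gives $|M^TW(\psi)(\bar\psi-T\psi)|\le Cx$. As $\bar\psi-T\psi\in\cM$, we conclude that, outside the same event,
\begin{equation}
\label{eq:good}
cn\le\omega_i\le Cn,\qquad|\bar\eta|\le C,\qquad|\bar\psi-T\psi|\le Cx,\qquad|\psi^+-\bar\psi|\le Cx .
\end{equation}
After adjusting constants, $\Pr(|\psi^+-T\psi|>x)\le Ce^{-cnx^2}$ for all $0<x\le1$.

This implies that, for $|\psi^{(0)}|\le B$ and $k\ge0$,
\begin{equation}
\label{eq:track}
\Pr\bigl(|\psi^{(k)}-T^k\psi^{(0)}|>x\bigr)\le Ce^{-cnx^2},\qquad0<x\le\lambda^{k/2}.
\end{equation}
Indeed, we may assume $nx^2\ge1$. Suppose that $|\psi^{(j)}-T\psi^{(j-1)}|\le c_2x\lambda^{-(k-j)/2}$ for $1\le j\le k$, where $c_2$ is small. Write
\[
\psi^{(j)}-T^j\psi^{(0)}=\sum_{i=1}^j\bigl\{T^{j-i}(\psi^{(i)})-T^{j-i}(T\psi^{(i-1)})\bigr\}.
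\]
Induction on $j$, with \eqref{eq:lip} on a larger fixed ball, gives $|\psi^{(j)}-T^j\psi^{(0)}|\le x\lambda^{-(k-j)/2}\le1$. In particular, the chain stays in a fixed ball until the supposition first fails. The probability of a failure is therefore at most $C\sum_{i\ge0}\exp(-cnx^2\lambda^{-i})\le Ce^{-cnx^2}$.

\medskip
\noindent\emph{Step 3: proof of (a).} Let $V(\eta)=\sqrt n|M\eta-\hat\psi|$. By \eqref{eq:down1}, there are constants $B$ and $k'$ such that $K^kV\le V/2$ on $\{|\psi|>B\}$ for all $k\ge k'$. Fix $k_0\ge k'$ so large that $|T^{k_0}\psi-\hat\psi|\le|\psi-\hat\psi|/2$ for $|\psi|\le B$. For such starting values, $\E|\psi^{(k_0)}-T^{k_0}\psi^{(0)}|\le C/\sqrt n$. To see this, integrate \eqref{eq:track}, and treat deviations above $\lambda^{k_0/2}$ by the Cauchy--Schwarz inequality and \eqref{eq:down1}. Thus $K^{k_0}V\le V/2+C$ everywhere.

By \eqref{eq:down2}, for every start and every $m\ge m_\circ$ we have $\E|\psi^{(m)}|^2\le C$ and $\Pr(|\psi^{(m)}|>C)\le e^{-n}$. So for $m=\lceil m_\circ\rceil+k$ and every start, \eqref{eq:lip} and \eqref{eq:track} give
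\begin{equation}
\label{eq:near}
\Pr\bigl(|\psi^{(m)}-\hat\psi|>C\lambda^k+x\bigr)\le Ce^{-cnx^2},\qquad0<x\le\lambda^{k/2}.
\end{equation}
If $m\le m_*+1$, then $\lambda^k\ge c/\sqrt n$, and the right side at $x=\lambda^{k/2}$ is at most $Ce^{-c\sqrt n}$. Integrating as before,
\begin{equation}
\label{eq:Vn}
\sup_\eta K^mV(\eta)\le C\sqrt{\Delta_m},\qquad m_\circ\le m\le m_*+1 .
\end{equation}

Now let $V(\eta)\le s$, where $1\le s\le C\sqrt n$. With probability at least $1/2$, \eqref{eq:good} holds with $x=C/\sqrt n$ and all $\tau_j$ are at most $C$. Put $\Sigma_*=nM^TM+I$, and let $\hat\eta$ be the shortest solution of $M\hat\eta=\hat\psi$. On this event $c\Sigma_*\preceq\Sigma\preceq C\Sigma_*$ and $|\Sigma_*^{1/2}(\bar\eta-\hat\eta)|\le Cs$. Hence
\[
K(\eta,\cdot)\ge e^{-Cs^2}\Phi_n,
\]
where $\Phi_n$ is uniform on the ellipsoid $\{\eta':|\Sigma_*^{1/2}(\eta'-\hat\eta)|\le1\}$. So \eqref{eq:harris} holds with constants free of $n$. With \eqref{eq:Vn} at $m=\lceil m_*\rceil$, it gives the bound for $\TV(m)$.

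The same minorization, \eqref{eq:Vn} and Markov's inequality give $\delta_{m+1}\ge ce^{-C\Delta_{m+1}}$ for $m_\circ\le m\le m_*+1$. Monotonicity of $\delta_m$ covers larger $m$. For $2\le m<m_\circ+1$ we have $\Delta_m\ge cn$. By \eqref{eq:down2} and Lemma~\ref{lem:step}, with probability at least $1/2$ the $m$th iteration has $\cE\le C\Delta_m$ and $cI\preceq\Sigma\preceq CnI$. On this event \eqref{eq:dens} is at least $e^{-C\Delta_m}$ on the unit ball. Theorem~\ref{thm:one} covers $m=1$.

\medskip
\noindent\emph{Step 4: proof of (b).} The first statement is Theorem~\ref{thm:lower}. Suppose that $\mathrm{rank}(M)=N$. Then $\cM=\R^N$, $\hat\psi_i=\log\{y_i/(n_i-y_i)\}$ and $\rho=\max_i|2\kappa_i/n_i|$. The formulas for $\rho$ and $\lambda$ follow. After relabeling and changing signs, assume $\hat\psi_1=\psi_*$, and take $Mv$ along the first coordinate axis.

The map $T$ now acts coordinatewise, with $T_1(x)=\rho x\coth(x/2)$. This function is convex, fixes $\psi_*$, and has slope $\lambda$ there. Therefore
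\[
T_1^k(x)-\psi_*\ge\lambda^k\qquad\text{for }x\ge\psi_*+1 .
\]
Let $m'$ be the largest integer with $\rho^{m'}n^2\ge C_2n$, where $C_2\ge C_0$ is a large constant. Then $|m'-m_\circ|\le C$, and Theorem~\ref{thm:lower} covers $m\le m'$. By \eqref{eq:ray}, except with probability $Ce^{-cn}$, we have $\psi_1^{(m')}\ge\psi_*+1$ and $|\psi^{(m')}|\le C$. So \eqref{eq:track} gives
\[
\Pr\bigl(\psi_1^{(m'+k)}-\psi_*<\lambda^k/2\bigr)\le Ce^{-cn\lambda^{2k}}.
\]
Next apply \eqref{eq:near} to the stationary chain, with $k+k_2$ in place of $k$ and $x=\lambda^{k+k_2}$, where $k_2$ is a large constant. This gives
\[
\Pi\bigl(\psi_1-\psi_*\ge\lambda^k/2\bigr)\le Ce^{-cn\lambda^{2k}}.
\]
Since $\Delta_{m'+k}\le Cn\lambda^{2k}$, these two bounds prove (b).
\end{proof}

\begin{remark}
The condition $\mathrm{rank}(M)=N$ holds for every model with an observation-level random effect, whatever its other terms. If the most extreme observed proportion is $0.95$, then $\rho=0.9$, $\lambda\approx0.69$ and $m_*\approx(9.5+1.3)\log n$. A normal approximation at the mode accounts only for the smaller term.
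\end{remark}

\section{Discussion}
\label{sec_dis}
For a fixed design with $0<\rho<1$, the very small minorization constant of \citet{wr} is a property of the sampler. No fixed number of steps gives a constant larger than $Ce^{-c/\tau_0}$ as $\tau_0\to0$, or larger than $Ce^{-cn^2}$ as $n\to\infty$. Under the conditions of Section~\ref{sec_cutoff}, logarithmically many steps suffice. The lower bounds concern the worst starting value, which is what uniform ergodicity controls. They do not imply slow mixing from a start near the mode.

Several cases remain open. Only Theorem~\ref{thm:one} covers $\rho\in\{0,1\}$ or designs of growing dimension. In regime (A), we have only the lower bound for models with several variance components that violate the rank condition. In regime (B) with $\mathrm{rank}(M)<N$, we have shown that the mixing time is of order $\log n$, but we have not found its leading constant or proved cutoff.

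\end{document}
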